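# A Dichotomy for Strategyproof Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When $n$ equally weighted agents label a shared set of points, a random dictator approximates the best classifier within a factor of $3-\frac2n$. Meir, Almagor, Michaely and Rosenschein gave one class of three concepts on which no strategyproof (SP) mechanism does better. We ask which other classes are equally hard.

We determine the optimal ratio, as the sample grows, for every concept class of finite VC dimension, every input distribution and every vector of agent weights. Apart from a trivial case, each weight vector admits only two values. If the class is a *cube*, meaning that it consists of independent yes/no decisions on disjoint regions, then voting on each region is optimal and the ratio is at most 2. For every other class a random dictator is optimal, and with equal weights the ratio is exactly $3-\frac2n$. The lower bounds survive a vanishing incentive to lie and a vanishing additive error. For worst-case inputs, the dichotomy holds with no assumption on the class.

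**Keywords:** Mechanism design, Classification, Random dictatorship, VC dimension

## 1. INTRODUCTION

A learner that collects labels from interested parties must give up some accuracy if it wants honest reports. Meir et al. [12] measured this loss for agents who all label the same points. Their upper bound holds for all concept classes, whereas their lower bound concerns a single class, designed for the proof. A learner, however, has its own class and its own source of data. We ask how the cost of truthfulness depends on these two objects.

### 1.1 Motivation

The hard datasets of [12] repeat three points many times, and each agent gives conflicting labels to copies of the same point. One could hope to do better with ordered classes such as thresholds, where medians suggest themselves, or with continuous data, where no point repeats. Nor does a lower bound pass automatically to larger classes, since adding a concept can make the problem easier.

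**An example.** Take the land dispute described in [12], with equally weighted parties. If the land consists of two islands, each to be awarded whole to one of two sides, there are four classifiers, and a separate vote on each island achieves ratio 2. Our results show that forbidding any one of the four awards raises the optimal ratio to $3-\frac2n$. The ratio is also $3-\frac2n$ if the border may be any straight line and the resources are scattered according to any density.

### 1.2 Related Work

**Strategyproof classification.** Meir, Procaccia and Rosenschein (see [13]) proved a tight bound of 2 for two constant classifiers, and an upper bound of 3 for arbitrary classes with shared inputs. Meir et al. [12] added the lower bound above and a better random dictator for weighted agents. Later work considers advice [2] and group strategyproofness [5]. To our knowledge, no earlier result gives the optimal ratio as a function of the class or the distribution.

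We do not rely on the lower-bound proof in [12]. Its Lemma 8 asserts that an SP mechanism must ignore the intensity of preferences, but the strict inequality in that proof is reversed. Letting one agent pick her favorite lottery from a small disc in the simplex is a counterexample. The bound $3-\frac2n$ is nevertheless correct, and follows from Corollary 5 below.

**Voting.** Gibbard [8] characterized SP lotteries for ordinal reports. For unrestricted cardinal reports over at least three candidates, Hylland [10] showed that unanimity forces random dictatorship (see also [7]). Our agents have utilities that are additive over points, so his theorem does not apply in general. For additive utilities, Barberà, Massó and Neme [4] decomposed *deterministic* rules into dictatorships and two-way votes. Theorem 6 is a randomized, cardinal counterpart of their result. Randomized ordinal rules under size constraints are treated in [14].

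**Other related work.** Differentiating the incentive constraints of several voters goes back to [3]. The shear invariance used in Lemma 8 appears, for two agents and strictly convex outcome sets, in the work of Chen and Wang [6], who also derive measurability from incentives. The product decomposition of 0/1-polytopes, and the rigidity of its factors, are due to Higashitani, Padrol and Sanyal [9]. The last step of Theorem 6 resembles the characterization of linear opinion pools [11]. We prove the versions that we need.

### 1.3 Our Contribution

We show that cubes are the only classes on which a random dictator can be beaten, and we compute the optimal ratio on both sides for all weights. The distribution is given, rather than chosen by an adversary. Thus halfspaces under a Gaussian, and even thresholds under the uniform distribution, are exactly as hard as the worst class.

The main new tool is a *sketch*. It embeds an exact finite voting problem in an arbitrary VC class while nearly preserving the distances between concepts.

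## 2. MODEL AND NOTATIONS

### 2.1 Classification

**Classifiers.** A *concept class* $\mathcal C$ is a nonempty set of functions $\mathcal X\to\{0,1\}$. The agents $I=\{1,\dots,n\}$, $n\ge2$, have positive weights $w_i$ summing to 1, and $w(A)=\sum_{i\in A}w_i$. A dataset $S$ consists of public points $X\in\mathcal X^k$ and private labels $Y_i\in\{0,1\}^k$. As in [12], copies of a point may be labeled differently.

The risk $\mathbf R_i(c,S)$ is the fraction of $i$'s labels that $c$ gets wrong. We set $\mathbf R_I=\sum_iw_i\mathbf R_i$ and $\mathrm{OPT}(S)=\min_c\mathbf R_I(c,S)$.

**Mechanisms.** A mechanism $\mathcal M$ maps datasets to finitely supported lotteries over $\mathcal C$, and risks extend to lotteries by expectation. It is *SP* if no agent can lower her risk by misreporting. It has *ratio* $L$ if $\mathbf R_I(\mathcal M(S),S)\le L\cdot\mathrm{OPT}(S)$ for all $S$. Define
$$L_{\rm vote}(\mathbf w)=\max_{A\subseteq I}\frac1{w(A)^2+(1-w(A))^2},\qquad L_{\rm dict}(\mathbf w)=1+\frac{2}{\sum_i\frac{w_i}{1-w_i}}.$$
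For equal weights $L_{\rm dict}=3-\frac2n$, while $L_{\rm vote}$ is 2 for even $n$ and $\frac{2n^2}{n^2+1}$ for odd $n$.

**THEOREM 1** ([12, Theorem 19]). *The CRD mechanism picks agent $i$ with probability proportional to $\frac{w_i}{1-w_i}$ and returns her best concept. It is SP and has ratio $L_{\rm dict}(\mathbf w)$ on every class.*

**Distributions.** Given a distribution $\mu$ on $\mathcal X$, let $d(f,f')=\int|f-f'|\,d\mu$. Concepts at distance 0 are *equivalent*. Whenever $\mu$ is present we make the usual measurability assumption: each concept is a pointwise limit of a sequence from a fixed countable subclass of measurable concepts. Countable classes and closed halfspaces satisfy it.

**DEFINITION 1.** $\mathcal C$ is an *$\ell$-cube under $\mu$* if there are a concept $c_0$ and disjoint regions $Z_1,\dots,Z_\ell$ of positive measure such that, up to equivalence, $\mathcal C$ consists of the $2^\ell$ functions obtained by flipping $c_0$ on some of the regions. On a finite input space, "cube" refers to the uniform distribution.

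**DEFINITION 2.** For a sequence $\mathbf x=(x_1,x_2,\dots)$, let $\rho(\mathcal C,\mathbf x,\mathbf w)$ be the infimum of all $L\ge1$ for which there are a mechanism $\mathcal M$ and numbers $\delta_k\to0$ with the following property. On every dataset with $X=(x_1,\dots,x_k)$, no agent gains more than $\delta_k$ by lying, and $\mathbf R_I(\mathcal M(S),S)\le L\cdot\mathrm{OPT}(S)+\delta_k$.

**THEOREM 2** ([16]; see [15, Sections 2.4 and 2.6]). *A class of VC dimension $q<\infty$ induces at most $(k+1)^q$ labelings on $k$ points. If the $x_j$ are i.i.d. from $\mu$ and $h$ is bounded and measurable, then almost surely*
$$\sup_{c,c'\in\mathcal C}\Big|\frac1k\sum_{j\le k}|c(x_j)-c'(x_j)|-d(c,c')\Big|\to0,\tag{1}$$
$$\sup_{c\in\mathcal C}\Big|\frac1k\sum_{j\le k}h(x_j)c(x_j)-\int hc\,d\mu\Big|\to0.\tag{2}$$

### 2.2 Voting

The candidates form a nonempty set $B\subseteq\{0,1\}^m$, and a lottery is represented by its mean in $P=\operatorname{conv}B$. A voter with vector $v\in\mathbb R^m$ has utility $v\cdot z$ for $z\in P$.

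Let $N_b$ be the set of vectors whose unique best candidate is $b$. This is an open convex cone containing $2b-\mathbf 1$. A vector $v\in N_b$ is called *generic*, with *top* $\tau(v)=b$. Generic vectors are dense.

A *rule* is any function $g:(\mathbb R^m)^n\to P$. It is *SP* if $v_i\cdot g(\mathbf v)\ge v_i\cdot g(v_i',\mathbf v_{-i})$ always holds, and *unanimous* if $g=b$ on $(N_b)^n$ for each $b\in B$.

Join two coordinates if some edge of $P$ changes both. The *blocks* are the connected components of this graph on the coordinates that are not constant on $B$. A block $T$ is *binary* if $B$ has exactly two restrictions to $T$, and *rich* otherwise. The next lemma is proved in the appendix, as are Lemmas 7 and 10.

**LEMMA 3 (PRODUCT;** cf. [9]**).** *For $b,b'\in B$ and a block $T$, the vector that equals $b'$ on $T$ and $b$ elsewhere is in $B$.*

## 3. RESULTS

### 3.1 The Dichotomy

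**THEOREM 4.** *Let $\mathcal C$ have finite VC dimension, and let $\mu$ be any distribution. For almost every i.i.d. sequence $\mathbf x$ from $\mu$, and for all $n$ and $\mathbf w$,*
$$\rho(\mathcal C,\mathbf x,\mathbf w)=\begin{cases}1&\text{if }\mathcal C\text{ is a 0-cube under }\mu,\\ L_{\rm vote}(\mathbf w)&\text{if }\mathcal C\text{ is an }\ell\text{-cube under }\mu,\ \ell\ge1,\\ L_{\rm dict}(\mathbf w)&\text{otherwise.}\end{cases}$$
*In each case the infimum is attained by an exactly SP mechanism.*

The third case includes every class with infinitely many inequivalent concepts. In the worst-case model of [12], no assumption on the class is needed.

**COROLLARY 5.** *Let $\mathcal C$ be any class with at least two concepts. The best ratio of an SP mechanism on finite datasets is $L_{\rm vote}(\mathbf w)$ if the restriction of $\mathcal C$ to every finite set is a cube, and $L_{\rm dict}(\mathbf w)$ otherwise.*

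The proof has five steps.

1. Show that unanimous SP rules are random dictatorships on rich blocks.
2. Sketch any class that is not a cube by a set $B$ with a rich block.
3. Pass to a limit mechanism, which induces a unanimous SP rule on $B$.
4. Show that a nearly indifferent agent keeps her full share of the dictatorship, at the others' expense.
5. Match the upper and lower bounds for cubes.

### 3.2 Voting over Binary Vectors

**THEOREM 6.** *Let $g$ be SP and unanimous. On profiles of generic vectors, each coordinate $g_t$ depends only on the bits $\tau(v_1)_t,\dots,\tau(v_n)_t$. Moreover, every rich block $T$ has a probability vector $\mathbf p$ such that, on these profiles,*
$$g_t(\mathbf v)=\sum_ip_i\,\tau(v_i)_t\qquad\text{for all }t\in T.$$

**LEMMA 7 (REGULARITY).** *An SP rule is Lebesgue measurable. If it is almost everywhere constant on an open set, then it is constant there.*

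**LEMMA 8 (TOPS ONLY).** *A unanimous SP rule is constant on each set $N_{b_1}\times\dots\times N_{b_n}$.*

*Proof.* Write $\partial_{it}$ for the distributional derivative with respect to $v_{it}$. For fixed $\mathbf v_{-i}$, the function $v_i\cdot g(\mathbf v)=\max_{v_i'}v_i\cdot g(v_i',\mathbf v_{-i})$ is convex and Lipschitz in $v_i$, with subgradient $g(\mathbf v)$. By Lemma 7 and Fubini's theorem, $\partial_{it}(v_i\cdot g)=g_t$. Symmetry of second derivatives and the product rule give
$$\partial_{is}g_t=\partial_{it}g_s,\qquad\sum_sv_{is}\,\partial_{it}g_s=0.\tag{3}$$

Fix $i,t,t'$ and let $\Gamma=\partial_{it}g_{t'}$. For $j\ne i$, apply the first identity to voter $j$ and the second to voter $i$:
$$\sum_sv_{is}\,\partial_{js}\Gamma=\sum_sv_{is}\,\partial_{it}\partial_{jt'}g_s=\partial_{jt'}\Big(\sum_sv_{is}\,\partial_{it}g_s\Big)=0.$$
So $\Gamma$ is annihilated by the divergence-free vector field $W=\sum_{j\ne i}\sum_sv_{is}\partial_{js}$. The flow $\Phi_\kappa$ of $W$ fixes $v_i$ and replaces every other $v_j$ by $v_j+\kappa v_i$. For any test function $\psi$,
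$$\frac{d}{d\kappa}\langle\Gamma,\psi\circ\Phi_{-\kappa}\rangle=\langle W\Gamma,\psi\circ\Phi_{-\kappa}\rangle=0.$$

Let $\psi$ have compact support in $\{\mathbf v:v_i\in N_b\}$. Since $N_b$ is an open cone, for large $\kappa$ we have $v_j+\kappa v_i\in N_b$ throughout this support. Then $\psi\circ\Phi_{-\kappa}$ is supported in $(N_b)^n$, where $g$ is constant by unanimity. Hence $\langle\Gamma,\psi\rangle=0$.

Thus all first derivatives of $g$ vanish on the connected open set $N_{b_1}\times\dots\times N_{b_n}$. So $g$ is almost everywhere constant there, and Lemma 7 applies. □

*Proof of Theorem 6.* Let $G(b_1,\dots,b_n)$ be the constant value from Lemma 8. Fix $i$ and $\mathbf b_{-i}$, and abbreviate $G(b)=G(b,\mathbf b_{-i})$. Strategyproofness gives
$$v\cdot G(b)\ge v\cdot G(b')\qquad\text{for all }b,b'\in B,\ v\in\overline{N_b}.\tag{4}$$
If $b_t=1$, then the unit vector $e_t$ lies in $\overline{N_b}$, so $G_t(b)=\max_{b'}G_t(b')$. If $b_t=0$, then $-e_t\in\overline{N_b}$, so $G_t(b)=\min_{b'}G_t(b')$. Hence $G_t$ depends on each voter only through her $t$-th bit, which proves the first claim.

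Let $\lambda_t\ge0$ be the difference between this maximum and this minimum. If $bb'$ is an edge of $P$, then $\overline{N_b}\cap\overline{N_{b'}}$ spans the hyperplane orthogonal to $b'-b$. By (4), $G(b')-G(b)$ is a multiple of $b'-b$. Therefore $\lambda_s=\lambda_t$ whenever the edge changes both $s$ and $t$. Consequently $\lambda_t$ has a common value $\lambda(\mathbf b_{-i})$ on a block $T$.

Suppose $T$ is rich. Then some pair of coordinates $s,t\in T$ takes at least three values on $B$, since otherwise one coordinate would determine all the others. So there are two candidates that agree at $s$ and differ at $t$.

Consider $\lambda$ as a function of the top of one voter $j\ne i$. As $\lambda=\lambda_s$, it takes the same value at these two candidates. As $\lambda=\lambda_t$, it depends only on the $t$-th bit. It is therefore constant. This holds for every $j\neq i$, so $\lambda$ is a number $p_i\ge0$ independent of $\mathbf b_{-i}$.

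It follows that $G_t-\sum_ip_ib_{it}$ is constant for each $t\in T$. Unanimity at a candidate with $b_t=0$ shows that the constant is 0. Unanimity at one with $b_t=1$ gives $\sum_ip_i=1$. ■

### 3.3 From Classification to Voting

Fix $\mu$ and a class $\mathcal C$ of VC dimension $q<\infty$. Let $K$ be the closed convex hull of $\mathcal C$ in $L^2(\mu)$. Its members take values in $[0,1]$.

**DEFINITION 3.** An *$\epsilon$-sketch* consists of bounded probability densities $h_1,\dots,h_m$ with respect to $\mu$, positive numbers $\gamma_1,\dots,\gamma_m$, a set $B\subseteq\{0,1\}^m$, and concepts $c_b$ for $b\in B$. Writing $\pi f=(\int fh_t\,d\mu)_{t\le m}$ and $\|z\|_\gamma=\sum_t\gamma_t|z_t|$, we require that for all $f\in\mathcal C$ and $b\in B$,
$$\pi c_b=b,\qquad\pi f\in\operatorname{conv}B,\qquad\big|\,\|\pi f-b\|_\gamma-d(f,c_b)\,\big|\le\epsilon.\tag{5}$$

Since $b$ and $c_b$ are 0/1-valued, both distances in (5) are continuous affine functions of $f\in K$. So (5) extends to all of $K$.

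If $\mathcal C$ is finite up to equivalence, it has an *atomic* 0-sketch. Choose representatives, and let $E_1,\dots,E_m$ be the cells of positive measure in the partition that they generate. Set $\gamma_t=\mu(E_t)$ and $h_t=\mathbf 1_{E_t}/\gamma_t$, and let $B$ list the representatives' values on the cells.

**LEMMA 9 (SKETCHING).** *If $\mathcal C$ is not a cube under $\mu$, there is $\eta>0$ with the following property. For every $\epsilon>0$, some $\epsilon$-sketch has a rich block $T$ and two vectors $b,b'\in B$ that agree outside $T$ and satisfy $d(c_b,c_{b'})\ge\eta$.*

*Proof.* Suppose first that $\mathcal C$ is finite up to equivalence, and take the atomic sketch. The two restrictions of $B$ to a binary block are complementary. If all blocks were binary, Lemma 3 would make $\mathcal C$ a cube with regions $\bigcup_{t\in T}E_t$. So there is a rich block, and Lemma 3 provides $b\ne b'$ agreeing outside it. Take $\eta=d(c_b,c_{b'})$.

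Otherwise $q\ge1$, and we can fix $2^q+1$ concepts with pairwise distances at least some $\eta_0>0$. We may assume $\epsilon\le\eta_0/4$. For $\xi\in\mathcal X^m$ write $c(\xi)=(c(\xi_1),\dots,c(\xi_m))$, and set $\gamma_t=1/m$. By (1), for some $m$ there is a set $\Omega\subseteq\mathcal X^m$ of positive $\mu^m$-measure such that
$$\big|\,\|c(\xi)-c'(\xi)\|_\gamma-d(c,c')\,\big|\le\epsilon\qquad\text{for all }\xi\in\Omega,\ c,c'\in\mathcal C.\tag{6}$$

Go through the vectors $b\in\{0,1\}^m$ one by one. If for some concept $c$ the set $\{\xi\in\Omega:c(\xi)=b\}$ has positive measure, replace $\Omega$ by this set, put $b$ in $B$, and let $c_b=c$. Otherwise discard $b$. At the end, $\Omega$ has positive measure, and:

- $c_b(\xi)=b$ for every $b\in B$ and $\xi\in\Omega$;
- for every concept $c$, we have $c(\xi)\in B$ for almost every $\xi\in\Omega$.

Draw $\xi$ from $\mu^m$ conditioned on $\Omega$, and let $h_t\le1/\mu^m(\Omega)$ be the density of $\xi_t$. Then $\pi c=\mathbb E\,c(\xi)$, which gives the first two conditions in (5). The third follows by averaging (6) with $c'=c_b$, because $\|\cdot-b\|_\gamma$ is affine on $[0,1]^m$.

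Choose one coordinate from each block. By Lemma 3, the concepts $c_b$ shatter the corresponding entries of any $\xi\in\Omega$. Hence there are at most $q$ blocks.

Every concept agrees with some $c_b$ on some $\xi\in\Omega$, so by (6) it is within $\epsilon$ of $c_b$. Assign such a $b$ to each of the $2^q+1$ fixed concepts. Two of the assigned vectors agree on all binary blocks, and their concepts $c_b$ are at distance at least $\eta_0-2\epsilon\ge\eta_0/2$. By Lemma 3, we can pass from one vector to the other within $B$, changing one rich block at a time. Some step covers distance at least $\eta=\eta_0/(2q)$. □

If $\mathcal C$ is a cube, fix its atomic sketch. Otherwise fix a sketch from Lemma 9 for each $\epsilon=1,\frac12,\frac13,\dots$. Let $H$ be the countable set consisting of the constant 1 and all functions $h_t$ and $c_b$ of these sketches. Almost every $\mathbf x$ satisfies (2) and the law of large numbers for all $h\in H$. Fix such an $\mathbf x$, and a mechanism that satisfies Definition 2 with ratio $L$.

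A *type* is a function $y:\mathcal X\to[0,1]$ in the linear span of $H$. It gives the probability of the label 1 at each point. Its risk for $f\in K$ is
$$r_y(f)=\int(y+f-2yf)\,d\mu.$$
This is affine in each of $y$ and $f$, and $r_c(f)=d(f,c)$ for a concept $c$.

**LEMMA 10 (LIMIT).** *There is a map $F$ from type profiles to $K$ such that for all $\mathbf y$, $i$, $y_i'$ and $c\in\mathcal C$,*
$$r_{y_i}(F(\mathbf y))\le r_{y_i}(F(y_i',\mathbf y_{-i})),\qquad\sum_iw_ir_{y_i}(F(\mathbf y))\le L\sum_iw_ir_{y_i}(c).$$

**OBSERVATION 11.** *Agents who have the same type cannot gain in $F$ by lying together.* Indeed, as they return to the truth one at a time, their common risk never increases.

Given one of the fixed sketches and $v\in\mathbb R^m$, define
$$u^v=\sum_tv_th_t,\qquad y^v=\frac12+\frac{u^v}{2\max(1,\sup|u^v|)},\qquad g(\mathbf v)=\pi F(y^{v_1},\dots,y^{v_n}).$$

**LEMMA 12 (REDUCTION).** *$g$ is a unanimous SP rule on $B$.*

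*Proof.* By (5), $g$ takes values in $\operatorname{conv}B$. The risk $r_{y^v}(f)$ is a constant minus a positive multiple of $v\cdot\pi f$, so $g$ is SP.

If all agents have type $c_b$, then $c_b$ has risk zero, so $d(F,c_b)=0$ and $\pi F=b$. Change the types one at a time to $y^{v_i}$, where $v_i\in N_b$. By Lemma 10, the change of agent $i$ cannot decrease $v_i\cdot\pi F$. Since $b$ is the unique maximizer of $v_i$ on $\operatorname{conv}B$, the value of $\pi F$ remains $b$. □

### 3.4 Lower Bounds

Let $c,c'\in H$ be concepts with $D=d(c,c')>0$. Let $\emptyset\ne A\subsetneq I$ and $0<\theta<\frac12$. In the *test profile* $(A,c,c',\theta)$, the agents outside $A$ have type $c$, and those in $A$ have type
$$y=(\tfrac12-\theta)c+(\tfrac12+\theta)c'.$$
Let $f$ be the outcome of $F$, and let $a=w(A)$. The global risk of $c$ is $a(\frac12+\theta)D$. By the triangle inequality, that of $f$ is at least $a(\frac12-\theta)D+(1-a)d(f,c)$. Lemma 10 gives
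$$\frac{d(f,c)}D\le\frac a{1-a}\Big(\frac{L-1}2+(L+1)\theta\Big).\tag{7}$$

**Classes that are not cubes.** Here the types in a test profile need not have the form $y^v$, so Theorem 6 does not describe the outcome directly. The next lemma bridges this gap.

**LEMMA 13 (SHARE).** *Take a fixed $\epsilon$-sketch, with $T,b,b'$ as in Lemma 9. Let $c=c_b$ and $c'=c_{b'}$, and let $\mathbf p$ be the vector that Theorem 6 assigns to $g$ and $T$. The outcome $f$ of the test profile $(\{i\},c,c',\theta)$ satisfies*
$$d(f,c)\ge p_iD-2\epsilon/\theta.$$

*Proof.* Put $p=p_i$, $v=2b-\mathbf 1$, $v'=2b'-\mathbf 1$ and $\Delta=\|b-b'\|_\gamma$. By (5), $\Delta\le D+\epsilon$. Let $f^1$ be the outcome when $i$ reports $y^{v'}$ and the others report $c$. We bound its distances from $c$ and $c'$.

If the others all reported $y^v$ instead, the outcome $f^0$ would satisfy $\pi f^0=pb'+(1-p)b$. On $T$ this is the second claim of Theorem 6, and elsewhere it follows from the first claim and unanimity. By Observation 11 and (5),
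$$d(f^1,c)\le d(f^0,c)\le p\Delta+\epsilon,\qquad\|\pi f^1-b\|_\gamma\le p\Delta+2\epsilon.\tag{8}$$

Next, apply Observation 11 to the others when their common type is $y^z$, for a generic $z$. It gives $z\cdot\pi f^1\le z\cdot g(v',z,\dots,z)$, where $v'$ is the report of $i$. Let $t$ be a coordinate with $b_t\ne b_t'$, so that $t\in T$. If $b'_t=1$, then $g_t(v',z,\dots,z)\ge p$, and letting $z\to-e_t$ gives $(\pi f^1)_t\ge p$. If $b'_t=0$, letting $z\to e_t$ similarly gives $(\pi f^1)_t\le1-p$. In both cases $|(\pi f^1)_t-b_t|\ge p$. Together with (8),
$$\|\pi f^1-b'\|_\gamma=\|\pi f^1-b\|_\gamma+\sum_{t:\,b_t\ne b'_t}\gamma_t\big(1-2|(\pi f^1)_t-b_t|\big)\le(1-p)\Delta+2\epsilon.$$

Hence $d(f^1,c)\le pD+2\epsilon$ and $d(f^1,c')\le(1-p)D+4\epsilon$. Since agent $i$ can obtain $f^1$ by lying,
$$r_y(f)\le r_y(f^1)\le(\tfrac12+\theta)D-2\theta pD+4\epsilon.$$
On the other hand, $d(f,c')\ge D-d(f,c)$ gives
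$$r_y(f)\ge(\tfrac12+\theta)D-2\theta\,d(f,c).$$
Comparing the two bounds proves the lemma. □

Substitute Lemma 13 into (7) and sum over $i$. Since $\sum_ip_i=1$ and $D\ge\eta$,
$$1-\frac{2n\epsilon}{\theta\eta}\le\Big(\frac{L-1}2+(L+1)\theta\Big)\sum_i\frac{w_i}{1-w_i}.$$
The number $\eta$ does not depend on $\epsilon$. Letting $\epsilon\to0$ and then $\theta\to0$ yields $L\ge L_{\rm dict}(\mathbf w)$.

**Cubes with $\ell\ge1$.** Use the atomic sketch, with $c=c_b$ and $c'=c_{b'}$ for any $b\ne b'$. Consider the test profiles $(A,c,c',\theta)$ and $(I\setminus A,c',c,\theta)$.

Each type $y$ in them is constant on the cells. It therefore equals $y^v$ almost everywhere, where $v_t=\gamma_t(2y|_{E_t}-1)$. Replace $y$ by $y^v$. This changes no risk function, so (7) still applies.

In both profiles, the vectors of the agents in $A$ have the signs of $2b'-\mathbf 1$, so their top is $b'$. The others have top $b$. By Lemma 8, $\pi f$ is the same in both profiles and for all $\theta$. By (5) with $\epsilon=0$, so are $d(f,c)$ and $d(f,c')$. These distances sum to at least $D$. Adding the two instances of (7) and letting $\theta\to0$ gives
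$$1\le\frac{L-1}2\Big(\frac a{1-a}+\frac{1-a}a\Big),\qquad\text{that is,}\qquad L\ge\frac1{a^2+(1-a)^2}.$$
Maximizing over $A$ yields $L\ge L_{\rm vote}(\mathbf w)$.

### 3.5 Upper Bounds

For classes that are not cubes, Theorem 1 matches the lower bound. For cubes we apply the square weights of the SRD mechanism [12] to each region; see [1, 13] for the case of two alternatives. Let $\varphi(a)=\frac{a^2}{a^2+(1-a)^2}$.

- The *regional vote* flips each region independently with probability $\varphi(w(A))$, where $A$ is the set of agents whose reported risk strictly decreases if that region is flipped.

**LEMMA 14.** *If the restriction of $\mathcal C$ to the points of $X$ is a cube, the regional vote is SP and has ratio $L_{\rm vote}(\mathbf w)$ on $X$.*

*Proof.* Risks are additive over regions and $\varphi$ is increasing, so the mechanism is SP. All concepts agree outside the regions, so it suffices to bound the ratio on one region.

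Let the weighted error fractions of its two options be $e\le1-e$, and let $a$ be the weight voting for the second. Since $\varphi(1-a)=1-\varphi(a)$, that option is chosen with probability $\varphi(a)$. If $a=0$ the choice is optimal. Otherwise, each of its voters disagrees with the first option on at least half of the region, so $e\ge a/2$. The expected error is
$$e+\varphi(a)(1-2e)\le e+\varphi(a)\frac{2e(1-a)}a=\frac e{a^2+(1-a)^2}.\qquad□$$

*Proof of Theorem 4.* Only the upper bound for cubes remains. Choose $2^\ell$ representative concepts. Outside a null set they are exactly the flips of $c_0$. If the public points avoid this set, which happens almost surely, run the regional vote on the representatives. Otherwise return $c_0$. This mechanism is SP. By (1), the best representative has risk at most $\mathrm{OPT}(S)+o(1)$, uniformly over labelings. Lemma 14 gives ratio $L_{\rm vote}(\mathbf w)$, and for $\ell=0$ the single representative gives ratio 1. ■

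*Proof of Corollary 5.* The upper bounds are Theorem 1 and Lemma 14. For the lower bounds, restrict $\mathcal C$ to a finite set and apply Theorem 4 with the uniform distribution. Use a set on which $\mathcal C$ is not a cube if there is one, and otherwise a single point on which two concepts differ. ■

## 4. DISCUSSION

For given weights, the cost of truthfulness in a nontrivial VC class depends only on whether the class splits into independent binary decisions. Order, geometry and knowledge of the distribution bring no further improvement. In particular, CRD is optimal for each weight vector on every such class other than a cube.

**The learning-theoretic setting.** When $\mu$ is nonatomic on $\mathbb R^d$, the sample points are distinct, so the lower bound does not depend on agents contradicting themselves. Finite VC dimension cannot be dropped from Theorem 4. Under the uniform distribution on $[0,1]$, finite unions of rational intervals do not form a cube. Yet they shatter almost every sample, and weighted majority at each point is then SP and optimal.

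**Future research.** Our compactness argument gives no rate of convergence in $k$, and it would be useful to know how the rate depends on the class and the distribution. The test profiles also need agents whose labels are far from every concept, so the theorem does not cover agents whose labels are realizable.

## APPENDIX

*Proof of Lemma 3.* Let $v'$ equal $2b'-\mathbf 1$ on $T$ and 0 elsewhere. Let $v$ equal $2b-\mathbf 1$ outside $T$ and 0 on $T$. Choose a vertex $z$ of $P$ maximizing $v+v'$. Each edge at $z$ changes coordinates only in $T$ or only outside $T$, so no such edge improves $v$ or $v'$. A vertex with no improving edge is optimal, so $z$ maximizes both. Hence $z$ equals $b'$ on $T$ and $b$ elsewhere. □

*Proof of Lemma 7.* Fix a nonzero $u\in\mathbb R^m$, and put $\mathbf u=(u,\dots,u)$ and $\phi=u\cdot g$. Let $\phi_*\le\phi\le\phi^*$ be the lower and upper semicontinuous envelopes of $\phi$. We claim that
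$$\phi^*(\mathbf v)\le\phi_*(\mathbf v+s\mathbf u)\qquad\text{for all }\mathbf v\text{ and }s>0.\tag{9}$$

Let each $v_i'$ be within Euclidean distance $\epsilon$ of $v_i$, and each $v_i''$ within $\epsilon$ of $v_i+su$. Move from $\mathbf v'$ to $\mathbf v''$ one voter at a time. If voter $i$ changes the outcome by $z$, adding her two incentive constraints gives $(v_i''-v_i')\cdot z\ge0$. Since $\|z\|_2\le\sqrt m$, we get $u\cdot z\ge-2\epsilon\sqrt m/s$. Thus $\phi(\mathbf v'')\ge\phi(\mathbf v')-2n\epsilon\sqrt m/s$, and letting $\epsilon\to0$ proves (9).

By (9), the open intervals $(\phi_*(\mathbf v),\phi^*(\mathbf v))$ are pairwise disjoint along any line parallel to $\mathbf u$. Only countably many of them can be nonempty. By Fubini's theorem the Borel set $\{\phi_*<\phi^*\}$ is null, so $\phi$ is measurable. Hence so is $g$.

If $g=z$ almost everywhere near $\mathbf v$, then (9) with small $s$ gives $u\cdot g(\mathbf v)\le u\cdot z$. This holds for every $u$, so $g(\mathbf v)=z$. □

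*Proof of Lemma 10.* Given $\mathbf y$, form a random dataset $S$ on $(x_1,\dots,x_k)$ by letting each $Y_i(j)$ be 1 with probability $y_i(x_j)$, independently. By the choice of $\mathbf x$ and linearity, $\mathbb E\,\mathbf R_i(c,S)\to r_{y_i}(c)$ uniformly in $c$. Hoeffding's inequality and a union bound over at most $(k+1)^q$ labelings then give
$$\mathbb E\sup_{c\in\mathcal C}|\mathbf R_i(c,S)-r_{y_i}(c)|\to0.\tag{10}$$

Let $F_k(\mathbf y)\in K$ be the expectation of the concept returned on $S$. By (10),
$$r_{y_i}(F_k(\mathbf y))=\mathbb E\,\mathbf R_i(\mathcal M(S),S)+o(1).$$
Obtain $S'$ from $S$ by redrawing the labels of $i$ according to $y_i'$. Again by (10),
$$r_{y_i}(F_k(y_i',\mathbf y_{-i}))=\mathbb E\,\mathbf R_i(\mathcal M(S'),S)+o(1).$$
Taking expectations in Definition 2, and using $\mathrm{OPT}(S)\le\mathbf R_I(c,S)$, shows that $F_k$ satisfies each required inequality up to $o(1)$.

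The set $K$ is weakly compact. By Tychonoff's theorem, $(F_k)$ has a cluster point $F$ in the topology of pointwise weak convergence. Each required inequality involves finitely many weakly continuous functionals, so $F$ satisfies it exactly. □
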